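# A SHORT PROOF OF STEIN'S BOUNDS FOR LINEAR PREDICTIONS USING AN INCORRECT COVARIANCE FUNCTION

Claude

*Autonomous unpublished manuscript*

Suppose a zero-mean random field is predicted from the first $n$ members of a linearly independent sequence of observations whose span is dense in its Hilbert space. Suppose also that the covariance function used is incorrect but compatible with the true one. Stein bounded the relative loss of efficiency, and the relative error in the presumed mean square error, in terms of the entropy distance that remains after $n$ observations. This note gives a short, self-contained proof of his theorem. When the observations are orthonormalized once under each covariance function, the entropy distance becomes a sum of squares. Chebyshev's inequality shows that the sum is finite, and the Cauchy–Schwarz inequality gives the bounds in a slightly sharper form.

*AMS subject classifications.* Primary 62M20; secondary 60G30, 60G60.

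*Key words and phrases.* Kriging, equivalent Gaussian measures, Kullback divergence, Gram–Schmidt orthogonalization.

**1. Introduction.** Let $z(\cdot)$ be a zero-mean random field on a bounded set $R\subset\mathbb R^d$. Its covariance function is $K_0$, but linear predictors are computed as if it were $K_1$; both are continuous. Write $P_i$ for the zero-mean Gaussian measure with covariance function $K_i$, and call $K_0$ and $K_1$ *compatible* if $P_0$ and $P_1$ are mutually absolutely continuous. Stein (1988, 1990a) proved that a compatible $K_1$ gives asymptotically optimal predictions as the observations become dense. Kirchner and Bolin (2022) found necessary and sufficient conditions for uniform asymptotic optimality. Our subject is the quantitative result for compatible covariances, Theorem 1 of Stein (1990b), which holds for every sample size and every predictand.

The original proof has four steps. A trace identity is derived by inverting partitioned covariance matrices. Convergence of the traces is taken from the theory of Gaussian measures in Kuo (1975). The limit is asserted to be independent of the basis, so that the predictand can be made the next observation. Finally, the bounds are extracted by a case analysis. The proof below replaces these steps by one expansion of a quadratic form, followed by Chebyshev's inequality and the Cauchy–Schwarz inequality. It inverts no matrix, never changes the sequence of observations, and does not assume the Feldman–Hájek theorem.

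Several ingredients have precedents. Stein (1990a; 1999, Chapter 4) proves uniform asymptotic optimality by applying the Cauchy–Schwarz inequality to the matrix of $K_1-K_0$ in a single Gram–Schmidt basis. For stationary processes, Stein (1990b, Section 4.2), following Ibragimov and Rozanov (1978, Chapter 3), writes the entropy distance as a squared norm involving both spectra and uses this to estimate it. Our Lemma 1 is a coordinate form of that representation. The idea of applying Chebyshev's inequality to the log likelihood ratio, as in Lemma 2, is due to Hájek (1958). The contribution here is to use two Gram–Schmidt bases together, so that one array of numbers yields the whole theorem, constants included.

Section 2 contains the complete proof. Section 3 interprets it in terms of likelihood ratios, and Section 4 examines the sharpness of the bounds.

**2. General results.** Let $K_0$ and $K_1$ be compatible. The theorem involves only second moments, so the field need not be Gaussian, and we may take $E_i$ to be expectation under $P_i$. Put $\|h\|_i^2=E_ih^2$, and let $H$ be the closed linear span of the field under $\|\cdot\|_0$. As in Stein's theorem, $c\ge1$ is a constant such that

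$$
c^{-1}\|h\|_0^2\le\|h\|_1^2\le c\,\|h\|_0^2\qquad\text{for all }h\in H. \tag{2.1}
$$

Such a constant exists. Otherwise some sequence of finite linear combinations of the field would tend to 0 in probability under one measure while being standard normal under the other.

Let the observations $z_1,z_2,\ldots\in H$ be linearly independent with dense span. Let $H_n$ be the span of the first $n$, with $H_0=\{0\}$. For $h\in H$, the prediction error $e_i=e_i(h,n)$ is $h$ minus its $K_i$-orthogonal projection on $H_n$. With the convention $0/0=0$, set

$$
a_n(h)=\frac{\|e_1-e_0\|_0^2}{\|e_0\|_0^2},\qquad
b_n(h)=\frac{\|e_0\|_1^2-\|e_0\|_0^2}{\|e_0\|_0^2}.
$$

Define $\tilde a_n(h)$ and $\tilde b_n(h)$ by interchanging the subscripts 0 and 1. Thus $a_n(h)$ is the relative loss of efficiency from using $K_1$, and $\tilde b_n(h)$ is the relative error in the presumed mean square error. Finally, let

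$$
M_n=\sum_{j=0}^{n-1}\bigl\{b_j(z_{j+1})+\tilde b_j(z_{j+1})\bigr\}.
$$

THEOREM 1. *Suppose $K_0$ and $K_1$ are compatible and satisfy* (2.1). *Then $M_n$ increases to a finite limit $M$, and for all $n\ge0$ and $h\in H$,*

$$
a_n(h)\le\tfrac12c\,(M-M_n),\qquad b_n(h)^2\le\{1+b_n(h)\}(M-M_n). \tag{2.2}
$$

*In particular, Stein's bounds hold:*

$$
\begin{aligned}
\sup_{h\in H}a_n(h)&\le\tfrac12(c+1)(M-M_n),\\
\sup_{h\in H}b_n(h)^2&\le2(M-M_n)\max\{1,2(M-M_n)\}.
\end{aligned} \tag{2.3}
$$

*The same inequalities hold for $\tilde a_n(h)$ and $\tilde b_n(h)$.*

Apply the Gram–Schmidt process to $z_1,z_2,\ldots$ under $K_0$ to get $u_1,u_2,\ldots$, and under $K_1$ to get $v_1,v_2,\ldots$. By (2.1), each sequence is an orthonormal basis of $H$ for its own inner product. The first $n$ terms of either sequence span $H_n$. Write $\Delta X=E_1X-E_0X$, and define

$$
d_{jk}=\Delta(u_jv_k),\qquad Q_n=\sum_{j\le n}(u_j^2-v_j^2).
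$$

LEMMA 1. *For every $n$,*

$$
Q_n=\sum_{j,k\le n}d_{jk}u_jv_k\qquad\text{and}\qquad M_n=\Delta Q_n=\sum_{j,k\le n}d_{jk}^2 .
$$

PROOF. For $j,k\le n$, expansion in the two bases of $H_n$ gives

$$
u_j=\sum_{k\le n}E_1(u_jv_k)\,v_k,\qquad v_k=\sum_{j\le n}E_0(u_jv_k)\,u_j .
$$

Multiply the first equation by $u_j$ and the second by $v_k$, sum and subtract. This gives the formula for $Q_n$, and applying $\Delta$ to it gives $\Delta Q_n=\sum_{j,k\le n}d_{jk}^2$. Since $u_j$ and $v_j$ are the normalized errors of predicting $z_j$ from $H_{j-1}$, we have $\Delta(u_j^2)=b_{j-1}(z_j)$ and $\Delta(v_j^2)=-\tilde b_{j-1}(z_j)$. Hence $\Delta Q_n=M_n$. □

LEMMA 2. *The sequence $M_n$ increases to a finite limit.*

PROOF. It is nondecreasing by Lemma 1. Put $w_j=\sum_{k\le n}d_{jk}v_k$, and expand $w_j=\sum_{l\le n}s_{jl}u_l$. Then $Q_n=\sum_{j,l\le n}s_{jl}u_ju_l$. Under $P_0$ the $u_j$ are independent standard normal variables, so, with all indices at most $n$,

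$$
\begin{aligned}
\operatorname{var}_0Q_n&=2\sum_js_{jj}^2+\sum_{j<l}(s_{jl}+s_{lj})^2\le2\sum_{j,l}s_{jl}^2\\
&=2\sum_j\|w_j\|_0^2\le2c\sum_j\|w_j\|_1^2=2cM_n .
\end{aligned}
$$

Interchanging $K_0$ and $K_1$ changes the sign of $Q_n$ and preserves $M_n$, so $\operatorname{var}_1Q_n\le2cM_n$ as well. The two means of $Q_n$ differ by $M_n$. When $M_n>0$, Chebyshev's inequality for the event $F_n=\{Q_n>E_0Q_n+M_n/2\}$ therefore gives

$$
P_0(F_n)\le8c/M_n,\qquad P_1(F_n)\ge1-8c/M_n .
$$

If $M_n\to\infty$, then $P_0(F_n)\to0$ and $P_1(F_n)\to1$, which contradicts $P_1\ll P_0$. □

PROOF OF THEOREM 1. Fix $n$. By the lemmas, $D=M-M_n$ is the sum of $d_{jk}^2$ over the pairs with $\max(j,k)>n$. If $f=\sum_{j\in J}\alpha_ju_j$ and $g=\sum_{k\in L}\beta_kv_k$ are elements of $H$, the Cauchy–Schwarz inequality gives

$$
\{\Delta(fg)\}^2=\Bigl(\sum_{j\in J,\,k\in L}\alpha_j\beta_kd_{jk}\Bigr)^2\le\|f\|_0^2\,\|g\|_1^2\sum_{j\in J,\,k\in L}d_{jk}^2. \tag{2.4}
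$$

Infinite expansions are allowed because the bilinear form $\Delta(fg)$ is continuous by (2.1).

We may assume $h\notin H_n$, since otherwise $a_n(h)=b_n(h)=0$. The error $e_0$ involves only the $u_j$ with $j>n$, and $e_1$ involves only the $v_k$ with $k>n$. Their difference $y=e_1-e_0$ lies in $H_n$.

Taking $f=g=e_0$ in (2.4) gives $\{\Delta(e_0^2)\}^2\le D\,\|e_0\|_0^2\|e_0\|_1^2$. Divided by $\|e_0\|_0^4$, this is the second inequality in (2.2).

For the first, note that $E_0(e_0y)=E_1(e_1y)=0$. Hence $\Delta(e_0y)=-\|y\|_1^2$ and $\Delta(ye_1)=-\|y\|_0^2$. Taking $(f,g)=(e_0,y)$ and then $(f,g)=(y,e_1)$ in (2.4) gives

$$
\|y\|_1^2\le A\,\|e_0\|_0^2,\qquad\|y\|_0^2\le B\,\|e_1\|_1^2, \tag{2.5}
$$

where

$$
A=\sum_{k\le n<j}d_{jk}^2,\qquad B=\sum_{j\le n<k}d_{jk}^2,\qquad A+B\le D .
$$

By (2.1), $\|y\|_0^2\le c\|y\|_1^2$. By the optimality of $e_1$ under $K_1$ and (2.1), $\|e_1\|_1^2\le\|e_0\|_1^2\le c\|e_0\|_0^2$. Thus (2.5) yields $a_n(h)\le c\min(A,B)\le\frac12cD$, which proves (2.2).

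The first bound in (2.3) is now immediate. For the second, write $b=b_n(h)$. If $b\le1$, then (2.2) gives $b^2\le2D$. If $b>1$, it gives $b^2\le2bD$, so $b^2\le4D^2$. Interchanging $K_0$ and $K_1$ preserves $c$ and $M_n$, and proves the statements for $\tilde a_n(h)$ and $\tilde b_n(h)$. □

The second inequality in (2.5) also gives $a_n(h)\le\{1+b_n(h)\}(M-M_n)$. Since $b_n(h)\to0$ uniformly in $h$ by (2.3), this recovers Stein's remark that, for any $\varepsilon>0$, the factor $\frac12(c+1)$ may be replaced by $1+\varepsilon$ once $n$ is large.

**3. Distances between equivalent Gaussian measures.** The form $Q_n$ has a simple meaning. The densities of $(z_1,\ldots,z_n)$ under $P_0$ and $P_1$ are proportional to $\exp(-\frac12\sum_{j\le n}u_j^2)$ and $\exp(-\frac12\sum_{j\le n}v_j^2)$, respectively. If $q_n$ is the ratio of the second density to the first, then $\log q_n$ equals $\frac12Q_n$ plus a constant. The entropy distance, or symmetrized Kullback divergence, based on $n$ observations is therefore

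$$
r_n=\Delta\log q_n=\tfrac12M_n,
$$

in agreement with Stein (1990b, Section 3). So Lemma 2 is the zero-mean case of Hájek's result that equivalent Gaussian measures have finite entropy distance $r=\lim r_n$. In these terms, the first bound in (2.2) reads $a_n(h)\le c\,(r-r_n)$.

**4. Two examples.** Let $z_1,z_2,\ldots$ be independent standard normal variables under $P_0$. Obtain $P_1$ by changing only the covariance matrix of $(z_1,z_2)$ to another positive definite matrix, so that the two measures are equivalent. Take $n=1$ and $h=z_2$.

First, give $z_2$ variance $s>0$, leaving everything else unchanged. Then $b_1(h)=s-1$ and $M-M_1=(s-1)^2/s$, so the second inequality in (2.2) is an equality.

Second, keep unit variances and give $z_1$ and $z_2$ correlation $\rho\in(0,1)$. Then $a_1(h)=\rho^2$, $M-M_1=2\rho^2/(1-\rho^2)$, and (2.1) holds with $c=1/(1-\rho)$. Hence

$$
\frac{a_1(h)}{c\,(M-M_1)}=\tfrac12(1-\rho)(1-\rho^2)\to\tfrac12\qquad\text{as }\rho\to0 .
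$$

The factor $\frac12$ in (2.2) therefore cannot be replaced by a smaller absolute constant.
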